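# LOCAL LIMIT THEOREMS FOR LINEAR LEARNING MODELS WITH SMALL LEARNING RATES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** In the two-operator linear learning model of Bush and Mosteller [3], the probability of a given response evolves as a Markov chain on $[0,1]$. The chain moves from $p$ to

$$T_1p=p+\theta(1-p)\qquad\text{or}\qquad T_2p=p-\zeta\theta p \tag{1}$$

with probabilities $\varphi_1(p)=\varphi(p)$ and $\varphi_2(p)=1-\varphi(p)$, respectively. We fix $\zeta>0$, take the learning rate $\theta$ small, and assume

$$\varphi\in C^2([0,1]),\qquad 0<\varphi(p)<1\quad\text{for } 0\le p\le1. \tag{2}$$

The chain then has a limiting distribution $\mu_\theta$, the same for all starting points (Karlin [8]). Put

$$u_1(p)=1-p,\quad u_2(p)=-\zeta p,\quad W=\varphi_1u_1+\varphi_2u_2,\quad N=\varphi_1u_1^2+\varphi_2u_2^2 .$$

Norman ([12], Theorem 1) treated the case in which $W'<0$ throughout $[0,1]$. He proved that $\mu_\theta$, centered at the zero $\rho$ of $W$ and scaled by $\theta^{1/2}$, converges weakly to the normal law with variance $N(\rho)/(2|W'(\rho)|)$.

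The normal approximation was extended to general processes with small steps in [14] and [13], and now belongs to the theory of stochastic approximation. For contractive recursions, Wang et al. [20] give Wasserstein and tail bounds, and Seo [16] and Zhang and Xie [22] reach the sharp Wasserstein rate $\theta^{1/2}$. Nonnormal limits at flat minima are obtained in [21]. When there are several equilibria, Azizian et al. [1] find their masses on the logarithmic scale. Li and Wu [11] approximate by a normal mixture whose weights are taken from the unknown stationary law. These papers allow several dimensions and other kinds of noise, but their conclusions are not local.

For (1), even the existence of a density is delicate. If $\zeta=1$ and $\varphi\equiv\frac12$, then $\mu_\theta$ is a Bernoulli convolution, and it has a continuous density for all small $\theta$ outside a set of dimension zero (Shmerkin [17]). Explicit parameters are given by Kittle and Kogler [9]. Absolute continuity for almost all parameters is known for unequal ratios and constant $\varphi$ [15], and for variable $\varphi$ under a transversality condition [2].

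We determine $\mu_\theta$ locally, with relative error $O(\theta)$, under (2) alone. Define

$$H(p,z)=\sum_{i}\varphi_i(p)\int_0^{u_i(p)}e^{zy}\,dy .$$

For $0<p<1$ we have $H_z>0$, and $H(p,\cdot)$ runs from $-\infty$ to $\infty$. It therefore has a unique zero $s(p)$, and $s\in C^2(0,1)$. With derivatives of $H$ evaluated on the curve $z=s(p)$, let

$$S(p)=\int_{1/2}^p s,\qquad A(p)=\frac1{H_z}\exp\int_{1/2}^p\frac{s'H_{zz}}{2H_z},\qquad \gamma_\theta=Ae^{-S/\theta}. \tag{3}$$

Since $W(0)>0>W(1)$, we can fix $J_0=[\alpha_0,\alpha_1]\subset(0,1)$ with all zeros of $W$ in its interior. Put $Z_\theta=\int_{J_0}\gamma_\theta$.

Theorem 1 makes two assertions on any compact interval $J\subset(0,1)$. First, for *every* small $\theta$,

$$\mu_\theta(I)=(1+O(\theta))\,Z_\theta^{-1}\int_I\gamma_\theta \tag{4}$$

for all intervals $I\subset J$ of length at least $\exp(-c\log^3(1/\theta))$. Second, if the small number $\theta$ avoids an exceptional set $E$, then $\mu_\theta$ has a continuous density $f_\theta$ and

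$$f_\theta(p)=(1+O(\theta))\,Z_\theta^{-1}\gamma_\theta(p),\qquad p\in J. \tag{5}$$

The set $E$ does not depend on $\varphi$, and its part below $\theta$ has measure at most $\exp(-c\log^3(1/\theta))$.

No condition is placed on the zeros of $W$, which may be unstable, degenerate or infinite in number. The estimates hold even where the mass is exponentially small. Theorem 2 derives the consequences for normal approximation. In Norman's case it gives the rate $\theta^{1/2}$ for distribution functions and, for $\theta\notin E$, the same rate in total variation and uniformly for the scaled densities. When $S$ has several global minima, all nondegenerate, it gives the weights of the limiting mixture.

We do not treat the nonlinear operators of [12], Section 4. Nor do we remove $E$ from (5). Doing so would give a density for every Bernoulli convolution with ratio near 1, which to my knowledge is an open problem.

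The form of (3) is that of the formal WKB approximation for jump processes (see [10]). Counting nearly integral geometric sequences is the method of Erdős [5] and Kahane [7]. It was adapted to unequal ratios by Solomyak [18], and Tsujii [19] proved that the bad frequencies of a self-similar measure are sparse. Cancellation of paired branches against a positive majorant follows Dolgopyat [4]. The additional ingredients here are a separation lemma for ratios near 1 (Lemma 3) and Fourier estimates that survive both variable probabilities and exponential tilting (Lemmas 5–7).

**2. Lemmas 1 and 2.** Throughout, $\theta$ is sufficiently small, and $c,C$ are positive constants independent of $\theta$ which may change from line to line. We write $\mu=\mu_\theta$, $\gamma=\gamma_\theta$ and $PF=\sum_i\varphi_i\,F\circ T_i$, so that $\int PF\,d\mu=\int F\,d\mu$.

The first lemma shows that $\gamma^{-1}\mu$ is nearly uniform when averaged over the length of one step.

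LEMMA 1. *There are numbers $\Lambda=\Lambda_\theta>0$ and probability densities $\kappa(x,\cdot)$ with the following properties, uniformly for $x$ in a compact interval $J\subset(0,1)$. The function $\kappa(x,\cdot)$ vanishes outside $[x-C\theta,x+C\theta]$ and has total variation at most $C/\theta$, and*

$$\int\kappa(x,p)\gamma(p)^{-1}\mu(dp)=\Lambda(1+O(\theta)).$$

*Moreover $\int_J\gamma^{-1}d\mu\le C\Lambda$.*

PROOF. We may suppose $\frac12\in J$. Put $t=-s'H_{zz}/(2H_z)$ and $v(p)=\exp\int_{1/2}^p(s/\theta+t)$, so that $v\gamma=1/H_z$. Since $s\in C^2$ and $t\in C^1$, for bounded $y$ we have

$$v(p+\theta y)=v(p)e^{sy}\big[1+\theta(s'y^2/2+ty)+O(\theta^2)\big].$$

The choice of $s$ and $t$ therefore gives

$$\epsilon(p):=\sum_i\varphi_i(p)\int_p^{T_ip}v=\theta v(p)\big[H+\theta(s'H_{zz}/2+tH_z)+O(\theta^2)\big]=O(\theta^3v(p)).$$

Define

$$k(x,p)=\begin{cases}\varphi_1(p)\int_x^{T_1p}v,& p<x<T_1p,\\ \varphi_2(p)\int_{T_2p}^{x}v,& T_2p<x\le p,\\ 0&\text{otherwise,}\end{cases}$$

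and $\Psi(x)=\int k(x,p)\,\mu(dp)$. For $x<y$ let $V(p)=\int_0^pv1_{[x,y]}$. Checking the cases $p<x$, $x\le p<y$ and $p\ge y$, we find

$$PV-V=k(x,\cdot)-k(y,\cdot)+\epsilon1_{[x,y)} .$$

Hence $\Psi(y)-\Psi(x)=\int_{[x,y)}\epsilon\,d\mu$. Now $k(x,p)\ge c\theta v(p)$ for $x\le p\le x+c\theta$, so $|\Psi(y)-\Psi(x)|\le C\theta^2\Psi(x)$ when $y-x\le c\theta$. Chaining $O(1/\theta)$ of these inequalities yields $\Psi(x)=\Psi(\frac12)(1+O(\theta))$.

The support of $\mu$ is invariant under both contractions $T_i$, whose images cover $[0,1]$. It is therefore all of $[0,1]$, and $\Psi(\frac12)>0$.

Substituting $p=x-\theta y$ and changing the order of integration, we obtain

$$\int k(x,p)\gamma(p)\,dp=\frac{\theta^2}{H_z}\sum_i\varphi_i(x)\int_0^{u_i(x)}ye^{s(x)y}dy+O(\theta^3)=\theta^2(1+O(\theta)).$$

Let $\kappa(x,\cdot)$ be $k(x,\cdot)\gamma$ divided by this integral, and let $\Lambda=\Psi(\frac12)/\theta^2$. The function $k(x,\cdot)\gamma$ is $O(\theta)$, has at most one jump, and has piecewise derivative $O(1)$. This gives the bound on the variation. Finally, $\kappa(x,\cdot)\ge c/\theta$ on $[x,x+c\theta]$, so that interval has $\gamma^{-1}\mu$-measure at most $C\theta\Lambda$. Summation gives the last assertion. ∎

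LEMMA 2. *For some $z>0$, the functions $e^{z(\alpha_0-p)/\theta}$ and $e^{z(p-\alpha_1)/\theta}$ have $\mu$-integrals at most $e^{-c/\theta}$. In particular $\mu(J_0)\ge1-2e^{-c/\theta}$.*

PROOF. We have $W\ge c$ on $[0,\alpha]$ for some $\alpha>\alpha_0$. For small $z$ it follows that $\sum_i\varphi_ie^{-zu_i}\le1-c$ there. The first function, say $U$, thus satisfies $PU\le(1-c)U+Ce^{-z(\alpha-\alpha_0)/\theta}$ on $[0,1]$. Integrate with respect to $\mu$. The second function is treated in the same way. ∎

**3. Lemmas 3 and 4.** This section constructs the exceptional set. Its constants depend only on $\zeta$. Let $\vartheta$ be the power of 2 for which $\theta\in\Theta=(\vartheta/2,\vartheta]$, and put

$$L=\log(1/\vartheta),\quad \ell=\lceil\vartheta^{-1/10}\rceil,\quad r=\lfloor\ell^{1/2}\rfloor,\quad\delta=\vartheta^{1/8},\quad Q=\vartheta^{-90},\quad R=e^{L^2/20}.$$

Write $\lambda_1=1-\theta$ and $\lambda_2=1-\zeta\theta$, and let $\langle x\rangle$ be the distance from $x$ to the integers. Call $x\ge0$ *nearly integral* for $\theta$ if $\langle x\lambda_1^i\rangle\le\delta$ for $i=0,\dots,r$. Call $x$ *resonant* if $x\lambda_1^a\lambda_2^b$ is nearly integral for some integers $a,b\ge0$ with $a+b\le\ell$.

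LEMMA 3. *Let $x$ and $x'$ be nearly integral for $\theta\in\Theta$ and $\theta'\in\Theta$, respectively. If $|x-x'|+x|\theta-\theta'|$ is at most $R$, then it is at most $Q$.*

PROOF. For a sequence $Y(i)=y_1(1-\theta)^i+y_2(1-\theta')^i$ put

$$[Y]=|y_1+y_2|+|y_1||\theta-\theta'|,\qquad \Delta_jY(i)=Y(i)-Y(i+j).$$

Then $|Y(0)|\le[Y]\le2|Y(0)|+|Y(1)|$. For $1\le j\le r$, the operator $\Delta_j$ multiplies $y_1,y_2$ by numbers $\alpha,\alpha'\ge j\vartheta/4$ with $|\alpha-\alpha'|\le j|\theta-\theta'|$. The identity

$$y_1+y_2=\frac{\alpha y_1+\alpha'y_2}{\alpha'}+\alpha y_1\frac{\alpha'-\alpha}{\alpha\alpha'}$$

then gives

$$[Y]\le C\vartheta^{-2}[\Delta_jY]. \tag{6}$$

Take $y_1=x$ and $y_2=-x'$. There are integers $K(i)$ with $|Y(i)-K(i)|\le2\delta$ for $0\le i\le r$. Let $k=\lfloor L/10\rfloor$. Then $2^k\delta=o(1)$, and by the mean value theorem

$$|\Delta_1^kY(i)|\le R(k+r)\vartheta^{k-1}=o(1),\qquad 0\le i\le r.$$

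So the integers $\Delta_1^kK(i)$, $0\le i\le r-k$, vanish. Thus $K$ is a polynomial of some degree $d<k$ on $\{0,\dots,r\}$, where $d=0$ if $K$ is constant.

Let $h=\lfloor r/(k+1)\rfloor\ge\vartheta^{-1/21}$. For $j=1$ and $j=h$ we have $\Delta_j^{d+1}K=0$, and hence $[\Delta_j^{d+1}Y]\le1$. If $d\ge1$, then $|\Delta_h^dK(0)|=h^d|\Delta_1^dK(0)|\ge h^d$, and (6) gives

$$h^d/2\le|\Delta_h^dY(0)|\le C\vartheta^{-2}.$$

Therefore $d\le42$. Applying (6) $d+1$ times with $j=1$, we get $[Y]\le(C\vartheta^{-2})^{43}\le Q$. ∎

A *descent* from $x>0$ is a sequence $x_0=x,x_1,\dots$ in which each ratio $x_{j+1}/x_j$ is one of the numbers $\lambda_1^a\lambda_2^{\ell-a}$, $0\le a\le\ell$. Its *cost* is the sum of $\log(x_j/x_{j+1})$ over the nonresonant terms $x_j$. Terms not exceeding $\delta$ are resonant, so there is a least cost $D_\theta(x)$. Lemma 3 with $x'=0$ and $\theta'=\theta$ shows that no point of $[2Q,R]$ is resonant. Consequently

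$$D_\theta(x)\ge\log(\min(x,R)/Q)-1. \tag{7}$$

LEMMA 4. *There is a constant $C_1$ with the following property. Let $m\ge m_0:=\lfloor L^2/20\rfloor$ be an integer, let $\beta\ge0$, and put $M=\exp(\beta+L^2/100+C_1m/L)$. Then the set*

$$\{(\theta,x)\in\Theta\times[e^m,e^{m+1}):D_\theta(x)\le\beta\}$$

*can be covered by at most $M^2$ rectangles of size $e^{-m}\times1$. For each $\theta$, its section can be covered by at most $M$ unit intervals.*

PROOF. Let $h=L^2/300$, and call the intervals $[e^{ih},e^{(i+1)h})$ windows. For each pair in the set, fix a cheapest descent. Mark $x_0$, the first term below 1, and one resonant term in each window with $i\ge0$ that contains such a term. Let the marked terms be $x_{j_0}>\dots>x_{j_k}$. Then $k\le k_0:=\lfloor Cm/L^2\rfloor$.

Put $n_i=\lfloor\log x_{j_i}\rfloor$. The windows strictly between those of two successive marks contain only nonresonant terms, so

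$$\sum_{i<k}(n_i-n_{i+1}-3h)_+\le\beta. \tag{8}$$

For $0<i<k$, let $y_i$ be a nearly integral number witnessing the resonance of $x_{j_i}$. Put $y_0=x$ and $y_k=x_{j_k}$. Then $y_i\asymp e^{n_i}$, and $y_{i+1}=y_i\lambda_1^{a_i}\lambda_2^{b_i}$ for integers $a_i,b_i$ with $\sum(|a_i|+|b_i|)\le Cm/\vartheta$.

Call the list $(a_i,b_i,n_i-n_{i+1})_{i<k}$ the label of the pair. It consists of at most $3k_0$ integers whose absolute values sum to at most $Cm/\vartheta$. There are thus at most $(CL^2/\vartheta)^{3k_0}=e^{O(m/L)}$ labels. With $q_i=1+|a_i|+|b_i|$, the inequality of the means also gives $\prod q_i=e^{O(m/L)}$.

Fix a label. Let $M_i$ be the least number of $e^{-n_i}\times1$ rectangles covering the pairs $(\theta,y_i)$ that occur with it. Clearly $M_k=1$. Put $t_i=e^{n_i-n_{i+1}}$. If two pairs at level $i+1$ lie in one rectangle, then $|\log y_i-\log y_i'|\le Cq_ie^{-n_{i+1}}$. Hence

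$$|\theta-\theta'|\le t_ie^{-n_i},\qquad|y_i-y_i'|\le Cq_it_i .$$

In particular $M_0\le Cq_0t_0^2M_1$.

For $i>0$, cut this larger rectangle into at most $Cq_i(1+t_i/R)^2$ pieces, within each of which $|y_i-y_i'|+y_i|\theta-\theta'|\le R$. By Lemma 3, the pairs in one piece are covered by $CQ^2$ rectangles of level $i$. So

$$M_i\le CQ^2q_i(1+t_i/R)^2M_{i+1}.$$

Since $e^{3h}\le R$, these bounds and (8) give $M_0\le\exp(6h+2\beta+O(m/L))$. Summing over labels proves the first assertion. When $\theta$ is fixed, only the second coordinate needs to be subdivided. The squares then become first powers, and the second assertion follows. ∎

For $m\ge m_0$, let $\beta_m(\theta)$ be the infimum of $D_\theta$ over $[e^m,e^{m+1})$. By (7), $\beta_m\ge L^2/21$. Put $C_2=2C_1+4$, and call $\theta$ *$m$-exceptional* if $\beta_m(\theta)<C_2m/L$. This is possible only when

$$m>m_1:=L^3/(21C_2).$$

By Lemma 4, the $m$-exceptional points of $\Theta$ lie in at most $e^{Cm/L}$ intervals of length $e^{-m}$.

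Let $E$ consist of the small $\theta$ that are $m$-exceptional for some $m$, and $E_\infty\subset E$ of those that are so for infinitely many $m$. Summing over $m$ and over the intervals $\Theta$, we obtain

$$\operatorname{Leb}(E\cap(0,\theta))\le e^{-c\log^3(1/\theta)},\qquad\dim_H(E_\infty\cap(0,\theta))\le C/\log(1/\theta). \tag{9}$$

**4. Lemmas 5, 6 and 7.** We now estimate Fourier transforms. Write $e(y)=e^{2\pi iy}$, $e_\xi(p)=e(\xi p)$ and $\hat\nu(\xi)=\int e_\xi\,d\nu$. By conjugation it suffices to consider $\xi>0$. We shall use the elementary inequality

$$|\alpha+\alpha'e(y)|\le\alpha+\alpha'-\min(\alpha,\alpha')\langle y\rangle^2,\qquad\alpha,\alpha'\ge0. \tag{10}$$

For a word $w=w_1\cdots w_n$ in the letters 1 and 2, write $T_wp=T_{w_1}\cdots T_{w_n}p=\lambda_wp+\tau_w$. The *type* $a(w)$ is the number of ones in $w$. Exchanging adjacent letters leaves $\lambda_w$ unchanged, and

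$$\tau_{u12v}-\tau_{u21v}=\zeta\theta^2\lambda_u. \tag{11}$$

We need weights more general than the $\varphi_i$. Let $c\le\psi_i\le C$ and $|\psi_i'|\le C$ on $[0,1]$, and put $\mathcal LF=\sum_i\psi_i\,F\circ T_i$. Then $\mathcal L^nF=\sum_{|w|=n}\psi_w\,F\circ T_w$, where $\psi_w$ is the product of the weights along the path.

Let $U_0>0$ be such that $\log U_0$ has Lipschitz constant $O(1/\theta)$, and put $U_n=\mathcal L^nU_0$. One application of $\mathcal L$ changes such a Lipschitz constant from $K$ to at most $C+K\max\lambda_i$. Thus $\log U_n$ has Lipschitz constant $O(1/\theta)$ uniformly in $n$.

Fix $\xi$ and a real $g\in C^2([0,1])$. For sequences $\omega=(a_1,\dots,a_j)$ in $\{0,\dots,\ell\}$, define recursively $g_\emptyset=g$, $\xi_\emptyset=\xi$, $\xi_{\omega a}=\xi_\omega\lambda_1^a\lambda_2^{\ell-a}$, and

$$g_{\omega a}(p)=\sum_{|w|=\ell,\ a(w)=a}\psi_w(p)\,e(\xi_\omega\tau_w)\,g_\omega(T_wp). \tag{12}$$

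Then $\mathcal L^{j\ell}(ge_\xi)=\sum_{|\omega|=j}g_\omega e_{\xi_\omega}$. As $\omega$ is extended, the numbers $x_\omega=\zeta\theta^2\xi_\omega$ form a descent from $x=\zeta\theta^2\xi$. Given numbers $z_\omega\ge1$ with $z_\emptyset=1$, put

$$G_{j,d}=\sup_p\ \frac1{U_{j\ell}(p)}\sum_{|\omega|=j}z_\omega|g_\omega^{(d)}(p)| .$$

Suppose that $U_{j\ell}$ varies by a bounded factor on intervals of length $h\le1$, and that the derivatives of order $d\ge2$ are continuous. Taylor's formula for vector-valued functions gives the usual interpolation inequality

$$G_{j,1}\le C_d\,(h^{-1}G_{j,0}+h^{d-1}G_{j,d}). \tag{13}$$

The next lemma shows that the weights $z_\omega$ may grow at nonresonant steps with almost no increase in $G_{j,0}$.

LEMMA 5. *Let $0<\varepsilon\le\eta:=\theta^{2/5}$. Suppose that $z_{\omega a}\le(1+\varepsilon)z_\omega$ always, and that $z_{\omega a}=z_\omega$ when $x_\omega$ is resonant. Then*

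$$G_{j+1,0}\le(1+\varepsilon\theta)G_{j,0}+C\varepsilon\theta^{7/5}G_{j,1}.$$

PROOF. Fix $p$. The numbers $\psi_w(p)U_{j\ell}(T_wp)/U_{(j+1)\ell}(p)$, $|w|=\ell$, are the path probabilities of a chain whose one-step probabilities are $\psi_i(q)U_n(T_iq)/U_{n+1}(q)$. The latter are at least some constant $2c_1>0$. Call $a$ typical if $c_1\ell\le a\le(1-c_1)\ell$. By comparison with binomial tails, the other types have total probability at most $2e^{-c\ell}\le\theta$.

Let $a$ be typical and $x_\omega$ nonresonant. Put $a_0=\lfloor a/2\rfloor$ and $b_0=\lfloor(\ell-a)/2\rfloor$. For some $0\le i\le r$ we have $\langle x_\omega\lambda_1^{a_0+i}\lambda_2^{b_0}\rangle>\delta$.

Consider the words $u12v$ of type $a$ in which $u$ has $a_0+i$ ones and $b_0$ twos. They form a fraction at least $c/\ell$ of all words of type $a$. Indeed, take independent letters equal to 1 with probability $a/\ell$. The required numbers of ones in $u$ and in $v$ are within $O(\ell^{1/2})$ of their means, so by Stirling's formula each has probability at least $c\ell^{-1/2}$.

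Pair each such word with $u21v$. The weights $\psi_w(p)$ of one type agree up to a factor $\exp(C\ell^2\theta)\le2$. Since $c\delta^2/\ell\ge\eta$, (10) and (11) give

$$\Big|\sum_{a(w)=a}\psi_w(p)e(\xi_\omega\tau_w)\Big|\le(1-\eta)\sum_{a(w)=a}\psi_w(p).$$

By (11), the points $T_wp$ of type $a$ span an interval $I_a$ of length at most $C\ell^2\theta^2$. In (12), compare each $g_\omega(T_wp)$ with the one of least modulus. This gives

$$|g_{\omega a}(p)|\le\sum_{a(w)=a}\psi_w(p)\Big[(1-\eta)|g_\omega(T_wp)|+\int_{I_a}|g_\omega'|\Big].$$

Average this bound, with weight $\varepsilon/\eta$, and the trivial bound $\sum\psi_w(p)|g_\omega(T_wp)|$, with weight $1-\varepsilon/\eta$. Since $(1+\varepsilon)(1-\varepsilon)\le1$, we get

$$z_{\omega a}|g_{\omega a}(p)|\le z_\omega\sum_{a(w)=a}\psi_w(p)\Big[|g_\omega(T_wp)|+\frac{2\varepsilon}\eta\int_{I_a}|g_\omega'|\Big].$$

This inequality is also true, trivially, for resonant $x_\omega$. For atypical $a$, use the trivial bound with the factor $1+\varepsilon$. Now sum over $\omega$ and then over $a$. The lemma follows because $U_{j\ell}$ varies by a bounded factor on $I_a$, and $\ell^2\theta^2/\eta\le C\theta^{7/5}$. ∎

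Put $X_0=\theta^{-200}$ and $X_*=e^{m_1}$.

LEMMA 6. *Let $U_0$ be as above, and suppose that $|g^{(d)}|\le C\theta^{-d}U_0$ for $d=0,1,2$. Then*

$$\int_{X_0\le|\xi|\le X}|\widehat{g\mu}(\xi)|\,d\xi\le\theta^2\int U_0\,d\mu$$

*holds with $X=X_*$ for every small $\theta$, and with $X=\infty$ if also $\theta\notin E$. For small $\theta\notin E_\infty$, the function $\widehat{g\mu}$ is integrable.*

PROOF. We may rescale $g$ and $U_0$ so that $\int U_0\,d\mu=1$. Take $\psi_i=\varphi_i$; then $\int U_n\,d\mu=1$ for all $n$. Put $z_{\omega a}=z_\omega(x_\omega/x_{\omega a})^2$ if $x_\omega$ is nonresonant, and $z_{\omega a}=z_\omega$ otherwise. Lemma 5 applies with $\varepsilon=C\ell\theta$.

Differentiate (12) twice. Since $|\psi_w^{(d)}|\le C\ell^d\psi_w$ for $d=1,2$, and $z_{\omega a}\lambda_w^2\le z_\omega$, we have

$$G_{j+1,2}\le G_{j,2}+C\ell G_{j,1}+C\ell^2G_{j,0}.$$

Let $h=\theta^{6/5}$ and $G_j^*=\max(G_{j,0},h^2G_{j,2})$. Then $G_0^*\le C$, and $G_{j,1}\le CG_j^*/h$ by (13). The two recursions yield

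$$G_{j+1}^*\le(1+C\ell\theta^{6/5})G_j^*.$$

For $\xi\ge X_0$, choose $j$ with $j\ell\le C\theta^{-1}\log\xi$ such that $x_\omega\le\delta$ whenever $|\omega|=j$. For these $\omega$ we have $z_\omega\ge e^{2D_\theta(x)}$. By stationarity,

$$|\widehat{g\mu}(\xi)|\le\int\sum_{|\omega|=j}|g_\omega|\,d\mu\le C\xi^{C\theta^{1/5}}e^{-2D_\theta(x)},\qquad x=\zeta\theta^2\xi. \tag{14}$$

Where $x<e^{m_0}$, (7) bounds this by $C\theta^{-184}\xi^{-2}$, whose integral over $\xi\ge X_0$ is $O(\theta^{16})$.

Where $e^m\le x<e^{m+1}$ with $m\ge m_0$, we have $\xi^{C\theta^{1/5}}\le e^{m/L}$. Split this range according to the integer part of $D_\theta(x)-\beta_m$, and apply the second assertion of Lemma 4. The integral of (14) over the range is at most

$$C\theta^{-2}\exp\big(L^2/100+(C_1+1)m/L-\beta_m\big).$$

If $\theta$ is not $m$-exceptional, then averaging the two lower bounds for $\beta_m$ gives $\beta_m\ge L^2/42+(C_1+2)m/L$. The last display is then at most $\exp(-L^2/100-m/L)$. Summation over $m$ proves all three assertions. ∎

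For frequencies of polynomial size no parameters need be excluded, but we use smoother weights.

LEMMA 7. *Suppose that $\psi_i\ge c$, $\psi_1+\psi_2=1+O(\theta)$, and $|\psi_i^{(d)}|\le C_d\theta^{-0.95(d-1)}$ for all $d\ge1$. Let $n=\lfloor\theta^{-0.9}\rfloor$. For any fixed $c_0>0$ and $B\ge2$,*

$$\sup_p|\mathcal L^ne_\xi(p)|=O(\theta^B)\qquad\text{uniformly for } c_0/\theta\le|\xi|\le\theta^{-B}.$$

PROOF. Take $g=U_0=1$. Then $U_k=1+o(1)$ for $k\le n$, so it suffices to obtain the bound for some power $k\le n$ of $\mathcal L$.

Differentiating $\log\psi_w$ shows that $|\psi_w^{(d)}|\le C_d\theta^{-0.95d}\psi_w$ for $|w|\le n$. If $z_\omega\le\theta^{-B}$ and at most $n$ steps have been taken, it follows that $G_{j,d}\le C_d\theta^{-B-0.95d}$. Apply (13) with $h=\theta^{0.96}$ and $d$ large to get

$$G_{j,1}\le C\theta^{-0.96}(G_{j,0}+\theta^B). \tag{15}$$

*Case 1: $\theta^{-1.9}\le\xi\le\theta^{-B}$.* Put $z_{\omega a}=\min((1+\eta)z_\omega,\theta^{-B})$ for nonresonant $x_\omega$, and $z_{\omega a}=z_\omega$ otherwise. Lemma 5 and (15) give

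$$G_{j+1,0}+1\le(1+C\theta^{0.84})(G_{j,0}+1).$$

Hence $G_{j_*,0}\le C$ for $j_*=\lfloor n/\ell\rfloor\asymp\theta^{-0.8}$. We show that at least half of the first $j_*$ terms of any descent from $x=\zeta\theta^2\xi$ are nonresonant. Then $z_\omega=\theta^{-B}$ for all $|\omega|=j_*$, which proves the bound.

Choose an integer $0\le k\le B$ with $y=x\theta^k\in[\theta^{0.12},\theta^{-0.88})$. The numbers $y_j=x_j\theta^k$, $j\le j_*$, lie in $[y/2,y]$ and decrease in steps comparable to $\sigma=y\ell\theta$. If $x_j$ is resonant, a $k$th difference gives $\langle y_j\lambda_1^a\lambda_2^b\rangle\le2^k\delta$ for some $a,b\ge0$ with $a+b\le\ell$. Therefore

$$\langle y_j\rangle\le C(\delta+\sigma).$$

For $y\le\frac12$ this is impossible, since $\delta+\sigma=o(y)$. For $y>\frac12$ we have $c\theta^{0.9}\le\sigma\le C\theta^{0.02}$, and the inequality holds for at most $C(1+j_*\sigma)(1+\delta/\sigma)=o(j_*)$ indices.

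*Case 2: $c_0/\theta\le\xi\le\theta^{-1.9}$.* Let $k=\lfloor c_2(\xi\theta^2)^{-2/3}\rfloor$, where $c_2$ is a small constant. Then $c\theta^{-1/15}\le k\le C\theta^{-2/3}$ and $k^{3/2}\theta\le c_2^{3/2}/c_0$. Use (12) with blocks of length $2k$ in place of $\ell$. Take $z_\omega=1$, and omit the divisor $U=1+o(1)$ from the definition of $G_{j,d}$. The bound (15) remains valid.

Pair $uv$ with $vu$ whenever $|u|=|v|=k$ and $k^{1/2}\le a(u)-a(v)\le2k^{1/2}$. One word is turned into the other by $k^2$ adjacent exchanges, so (11) gives

$$\tau_{uv}-\tau_{vu}=\zeta\theta^2\big[k(a(u)-a(v))+O(k^3\theta)\big].$$

For small $c_2$, this lies between $\frac12\zeta\theta^2k^{3/2}$ and $3\zeta\theta^2k^{3/2}$. It is thus $O(\theta)$, and its product with any $\xi_\omega\in[\xi/2,\xi]$ lies in $[c,\frac12]$.

Next we bound the weight of the pairs from below. Put $\pi_i=\psi_i/(\psi_1+\psi_2)$, so that $\psi_w=(1+o(1))\pi_w$. For independent letters with probabilities $\pi_i(p)$, the words $uv$ and $vu$ are equally likely. By the central limit theorem, the words $uv$ above have total probability at least some $c_3>0$ which does not depend on $c_2$.

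The relative entropy of the law $(\pi_w(p))_w$ with respect to this independent law is at most $C\sum_{i\le2k}(i\theta)^2\le Ck^3\theta^2$. For small $c_2$, Pinsker's inequality therefore gives

$$\sum_{\text{pairs}}\min(\psi_{uv}(p),\psi_{vu}(p))\ge c_3/3 .$$

In each pair of terms of (12), replace $g_\omega(T_{vu}p)$ by $g_\omega(T_{uv}p)$ and apply (10). After summation over $\omega$, the replacement costs at most $C\theta\psi_{vu}(p)G_{j,1}$. Summing over pairs and unpaired words, and using (15), we obtain

$$G_{j+1,0}\le(1-c)G_{j,0}+C\theta G_{j,1}\le(1-c/2)G_{j,0}+\theta^B .$$

There are $\lfloor n/2k\rfloor\ge\theta^{-1/5}$ blocks available, so the bound follows. ∎

**5. Theorem 1.** The preceding estimates combine to give the main result.

THEOREM 1. *For each $\zeta>0$ there are sets $E_\infty\subset E$ and constants $c,C>0$, depending only on $\zeta$, such that (9) holds for small $\theta$ and the following is true. Let $\varphi$ satisfy (2), let $J\subset(0,1)$ be a compact interval, and let $\theta$ be sufficiently small.*

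(a) *Formula (4) holds uniformly over all intervals $I\subset J$ of length at least $\exp(-c\log^3(1/\theta))$.*

(b) *If $\theta\notin E_\infty$, then $\mu_\theta$ has a continuous density $f_\theta$ on the real line.*

(c) *If $\theta\notin E$, then (5) holds uniformly on $J$.*

*The threshold for $\theta$ and the constants in $O(\theta)$ depend only on $\zeta$, $\varphi$, $J$ and $J_0$.*

PROOF. Part (b) is Lemma 6 with $g=U_0=1$. For the rest, enlarge $J$ to contain $J_0$. Choose compact intervals $J\subset J_1\subset\dots\subset J_5\subset(0,1)$, each in the interior of the next. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 on $J_3$ and supported in $J_4$. Put

$$g=\chi/(\Lambda\gamma),\qquad\nu=g\mu .$$

By Lemma 1, $\nu$ has bounded mass. We show that it is close to Lebesgue measure on $J$.

*High frequencies.* Lemmas 1 and 2 give $\frac12\le\mu(J_0)\le C\Lambda\max_{J_0}\gamma$. Hence $1/(\Lambda\gamma)\le e^{C/\theta}$ on $J_5$. On $J_5$ define

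$$U_0(p)=(\Lambda\gamma(p))^{-1}\exp(-C'\operatorname{dist}(p,J_4)/\theta),$$

with $C'$ so large that $U_0\le1$ at both endpoints, and extend $U_0$ by constants. Then $\int U_0\,d\mu\le C$ by Lemma 1, and Lemma 6 gives

$$\int_{X_0\le|\xi|\le X}|\hat\nu|\le C\theta^2. \tag{16}$$

Here and below $X=X_*$ for part (a), and $X=\infty$ for part (c).

*Intermediate frequencies.* On $J_5$ define the tilted weights

$$\varphi_i^*(p)=\varphi_i(p)\frac{\gamma(p)}{\gamma(T_ip)}=\varphi_i(p)\frac{A(p)}{A(T_ip)}\exp\int_0^{u_i(p)}s(p+\theta y)\,dy .$$

They are bounded below, and bounded in $C^2$, uniformly in $\theta$. Their sum is $\sum_i\varphi_ie^{su_i}+O(\theta)=1+sH+O(\theta)=1+O(\theta)$.

Let $\psi_i$ be the convolution of $\chi\varphi_i^*+(1-\chi)/2$ with a smooth, even, compactly supported probability density scaled to width $\theta^{0.95}$. These weights satisfy the hypotheses of Lemma 7, and $\psi_i=\varphi_i^*(1+O(\theta^{1.9}))$ on $J_3$. With $n=\lfloor\theta^{-0.9}\rfloor$, define a measure $\tilde\nu$ of bounded mass by $\int F\,d\tilde\nu=\int\mathcal L^nF\,d\nu$. By Lemma 7, for any fixed $c_0>0$,

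$$\hat{\tilde\nu}(\xi)=O(\theta^{1000}),\qquad c_0/\theta\le|\xi|\le\theta^{-1000}. \tag{17}$$

A path of $n$ steps that ends in $J_2$ lies entirely in $J_3$. Along it, $\psi_w(p)=(1+O(\theta))\varphi_w(p)\gamma(p)/\gamma(T_wp)$. So for all Borel sets $I\subset J_2$,

$$\tilde\nu(I)=(1+O(\theta))\Lambda^{-1}\int P^n(1_I/\gamma)\,d\mu=(1+O(\theta))\nu(I). \tag{18}$$

*Low frequencies.* We use Esseen's smoothing inequality ([6], Section XVI.3) in the following form. If $\nu_1$ is a finite measure and $f$ is a bounded, continuous, integrable function with the same total mass, then for all intervals $I$ and all $Y>0$,

$$\Big|\nu_1(I)-\int_If\Big|\le C\int_{-Y}^Y\frac{|\hat\nu_1-\hat f|}{|\xi|}\,d\xi+\frac{C\sup|f|}Y. \tag{19}$$

Let $K$ be an even Schwartz function with $1_{[-1,1]}\le\hat K\le1_{[-2,2]}$, and write $K_Y(p)=YK(Yp)$. Put $f=\tilde\nu*K_{c_0/\theta}$, so that $|f|\le C/\theta$. By (17) and (19) with $Y=\theta^{-3}$, we have $\tilde\nu(I)-\int_If=O(\theta^2)$ for all intervals $I$. Integration by parts, (18) and Lemma 1 now give

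$$\int\kappa(x,p)f(p)\,dp=1+O(\theta),\qquad x\in J_1 .$$

Hence $|f(x)-1|\le O(\theta)+C\theta\sup_{|p-x|\le C\theta}|f'(p)|$. But $f'=(f-1)*K'_{2c_0/\theta}$. This last kernel has $L^1$ norm $Cc_0/\theta$, and its integral outside $[-\theta^{1/2}/2,\theta^{1/2}/2]$, in absolute value, is smaller than any power of $\theta$. Therefore

$$|f(x)-1|\le O(\theta)+Cc_0\sup_{|p-x|\le\theta^{1/2}}|f(p)-1|,\qquad x\in J_1,$$

where $C$ does not depend on $c_0$. Fix $c_0$ with $Cc_0\le\frac12$. Iterating $O(L)$ times, we find that $f=1+O(\theta)$ on $J$.

*Conclusion.* Let $F_Y$ be the Fejér kernel, with transform $(1-|\xi|/Y)_+$. It satisfies $0\le F_Y(p)\le C/(Yp^2)$. In part (c), let $\nu*F_\infty$ denote the continuous density of $\nu$. Take $Y=\theta^{-402}$. Uniformly on $J$,

$$\begin{aligned}\nu*F_X&=\nu*F_Y+O(X_0^2/Y+\theta^2)&&\text{by (16)},\\ \nu*F_Y&=(1+O(\theta))\,\tilde\nu*F_Y+O(1/Y)&&\text{by (18)},\\ \tilde\nu*F_Y&=f+O(\theta^{-2}/Y+Y\theta^{1000})&&\text{by (17)}.\end{aligned}$$

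Thus $\nu*F_X=1+O(\theta)$ on $J$. For $\theta\notin E$, this says that $f_\theta=(1+O(\theta))\Lambda\gamma$ on $J$.

For arbitrary small $\theta$, (16) gives $\int_{-X_*}^{X_*}|\hat\nu|\le CX_0$. Then (19), with cutoff $X_*$, gives

$$\Big|\nu(I)-\int_I\nu*F_{X_*}\Big|\le CX_0/X_* .$$

So $\nu(I)=(1+O(\theta))|I|$ for intervals $I\subset J$ with $|I|\ge X_*^{-1/2}$. Divide such an interval into pieces with lengths between $X_*^{-1/2}$ and $2X_*^{-1/2}$. On each piece $\gamma$ is constant up to a factor $1+O(\theta)$. It follows that $\mu(I)=(1+O(\theta))\Lambda\int_I\gamma$.

Finally, take $I=J_0$. Lemma 2 then gives $\Lambda Z_\theta=1+O(\theta)$, which proves (a) and (c). ∎

**6. Theorem 2.** Limit theorems for $\mu_\theta$ are now reduced to Laplace's method. Since $H(p,0)=W(p)$, the functions $s$ and $W$ have opposite signs and the same zeros. In particular, all minima of $S$ lie in the interior of $J_0$.

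THEOREM 2. *Assume (2). Suppose that $S$ attains its least value at exactly the points $\rho_1,\dots,\rho_k$, and that $W'(\rho_j)<0$ for each $j$. Put*

$$\sigma_j^2=\frac{N(\rho_j)}{2|W'(\rho_j)|},\qquad q_j=\frac{A(\rho_j)\sigma_j}{\sum_iA(\rho_i)\sigma_i}.$$

*Let $n_\theta$ be the mixture, with weights $q_j$, of the normal densities with means $\rho_j$ and variances $\theta\sigma_j^2$. Then, as $\theta\to0$,*

$$\sup_x\Big|\mu_\theta((-\infty,x])-\int_{-\infty}^xn_\theta\Big|=O(\theta^{1/2}).$$

*As $\theta\to0$ outside $E$,*

$$\int|f_\theta-n_\theta|=O(\theta^{1/2}),\qquad\sup_p\,\theta^{1/2}|f_\theta(p)-n_\theta(p)|=O(\theta^{1/2}).$$

PROOF. Since $H_z(p,0)=N(p)/2$, implicit differentiation gives $S''(\rho_j)=\sigma_j^{-2}$. Recall that $S\in C^3$ and $A\in C^2$. For $p=\rho_j+\theta^{1/2}x$ in a small fixed neighborhood of $\rho_j$,

$$e^{\min S/\theta}\gamma(p)=A(\rho_j)e^{-x^2/2\sigma_j^2}+O\big(\theta^{1/2}(1+|x|^3)e^{-x^2/4\sigma_j^2}\big).$$

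On the rest of $J_0$ the left side is exponentially small. All three estimates therefore hold for the density $Z_\theta^{-1}\gamma1_{J_0}$.

Theorem 1 transfers them to $\mu_\theta$ on $J_0$. An interval too short for part (a) lies in one of length $\theta^2$, whose mass is $O(\theta)$. The mass outside $J_0$ is exponentially small by Lemma 2.

To bound the density outside $J_0$, take for $g=U_0$ either function of Lemma 2. For $\theta\notin E$, Lemma 6 and Fourier inversion give $gf_\theta\le(2X_0+1)e^{-c/\theta}$. At each point of $[0,1]\setminus J_0$ one of the two functions is at least 1, so $f_\theta$ is exponentially small there. ∎

Norman's hypothesis $W'<0$ implies that of Theorem 2 with $k=1$. When $k=1$, the next term in Laplace's method multiplies the normal density by

$$1+\theta^{1/2}\big[xA'(\rho)/A(\rho)-x^3s''(\rho)/6\big].$$

Since the error in Theorem 1 is only $O(\theta)$, the rate $\theta^{1/2}$ is exact unless $A'(\rho)=s''(\rho)=0$. For example, if $\zeta=1$ and $\varphi\equiv\rho\ne\frac12$, then $s(p)$ inverts $z\mapsto z^{-1}\log(1-\rho+\rho e^z)$, and $s''(\rho)\ne0$.

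Degenerate minima need no further analysis of the chain. Under (2) alone, Theorem 1 and Lemma 2 place $\mu_\theta$ within $O(\theta)$ of the law with density $Z_\theta^{-1}\gamma_\theta1_{J_0}$. This holds in the uniform distance between distribution functions for every small $\theta$, and in total variation for small $\theta\notin E$.
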